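# Some Kneser–Poulsen Comparisons in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the centers of congruent balls in $\mathbb R^n$ be moved by a map with Lipschitz constant $1-\varepsilon$, where $\varepsilon\ge C\sqrt{(\log n)/n}$. We prove the Kneser–Poulsen inequality for their intersection, and for their union when the set of centers is connected. For arbitrary unions we prove it up to the factor $1+e^{-c\varepsilon^2n}$. The main tool is Vitale's comparison for Gaussian processes with arbitrary means.

## 1 Introduction

Gaussian comparisons say that a maximum decreases when the points indexing it are brought closer together. We start from the following form, in which arbitrary means are allowed.

**Theorem 1** (Vitale [20, (13)]; Slepian [17]) *Let $X,Y$ be centered Gaussian vectors with $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$ and $EX_i^2\le EY_i^2$ for all $i,j$. For all constants $m_i$ and every non-decreasing convex $g$ that is bounded below,*

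$$Eg\big(\max_i\{X_i+m_i\}\big)\le Eg\big(\max_i\{Y_i+m_i\}\big). \tag{1}$$

*If $EX_i^2=EY_i^2$ for all $i$, then for every real $t$,*

$$P(\max_iX_i>t)\le P(\max_iY_i>t). \tag{2}$$

The geometric counterpart is the Kneser–Poulsen conjecture. Write $B(x,r)$ for a closed ball in $\mathbb R^n$ and $|A|$ for the volume of $A$. The conjecture asserts that, for compact $K\subset\mathbb R^n$ and 1-Lipschitz $T:K\to\mathbb R^n$,

$$\Big|\bigcup_{x\in K}B(Tx,r)\Big|\le\Big|\bigcup_{x\in K}B(x,r)\Big| \tag{3}$$

and

$$\Big|\bigcap_{x\in K}B(Tx,r)\Big|\ge\Big|\bigcap_{x\in K}B(x,r)\Big|. \tag{4}$$

Poulsen [16] and Kneser [13] proposed (3), and Kneser proved it up to the factor $3^n$. For (4), see Gromov [11].

Both inequalities hold in the plane (Bezdek and Connelly [6]) and under continuous contracting motions (Csikós [9]; see also [6]). They also hold for at most $n+5$ balls (Arman, Bondarenko, Prymak and Radchenko [3]), and for finite $K$ when $r$ exceeds a threshold depending on the configuration (Gorbovickis [10]). Uniform contractions, where one number separates all the old distances from all the new ones, are treated in [3] and [7]. The conjecture is open for every $n\ge3$.

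We show that it is asymptotically correct as the dimension grows.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and*

$$C\sqrt{\frac{\log n}{n}}\le\varepsilon<1. \tag{5}$$

*Let $K\subset\mathbb R^n$ be compact and non-empty, let $r>0$, and let $T:K\to\mathbb R^n$ satisfy $|Tx-Ty|\le(1-\varepsilon)|x-y|$. Then:*

*(a) the intersection inequality (4) holds;*

*(b) the union satisfies*

$$\Big|\bigcup_{x\in K}B(Tx,r)\Big|\le\big(1+e^{-c\varepsilon^2n}\big)\Big|\bigcup_{x\in K}B(x,r)\Big|; \tag{6}$$

*(c) if $K$ is connected, the union inequality (3) holds.*

Equivalently, $T$ may be any contraction if the centers on the right are dilated by a factor $1+O(\sqrt{(\log n)/n})$. There is no restriction on the radius or on the number of balls. The theorem does not settle the conjecture: it has content only in high dimensions, it needs the margin (5), and we have not removed the factor in (6) for every $K$.

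The difficulty is that a Gaussian kernel averages over balls of all radii, and different parts of a union grow at different rates with the radius. A single Gaussian comparison therefore need not detect a given radius. The freedom to choose the $m_i$ in (1) lets us compare the two configurations one cell at a time and select a suitable variance for each cell.

Parts (a) and (b) are proved in Section 2. Section 3 shows that, under the hypotheses of Theorem 2, a finite union can violate (3) only if it is very nearly a packing. Part (c) is deduced there.

## 2 Proofs

**Throughout, (5) holds with $C$ sufficiently large, $b=1+\varepsilon$, and $h=n/2$. The configurations $p=(p_i)_{i\le N}$ and $q=(q_i)_{i\le N}$ in $\mathbb R^n$ satisfy $|q_i-q_j|\le|p_i-p_j|$, and the $p_i$ are distinct.**

Since $\varepsilon<1$, (5) forces $n$ to be large. We call a quantity *small* if it is at most $e^{-c\varepsilon^2n}$ for an absolute $c>0$. By (5), $e^{-\varepsilon^2n}\le n^{-C^2}$. So a small quantity remains small, with a smaller $c$, after we take a fixed root or multiply by a fixed power of $n$.

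Let $B$ be the unit ball and $\omega=|B|$. For a configuration $x$ and $t>0$, put

$$U_x(t)=\Big|\bigcup_iB(x_i,\sqrt t)\Big|,\qquad J_x(t)=\Big|\bigcap_iB(x_i,\sqrt t)\Big|,$$

and normalize these as $u_x(t)=U_x(t)/(\omega t^h)$ and $j_x(t)=J_x(t)/(\omega t^h)$. Then $u_{ax}(t)=u_x(t/a^2)$ for $a>0$, and similarly for $j$.

If $D$ is convex and contains $z$, then $t^{-h}|D\cap B(z,\sqrt t)|$ is non-increasing. Summing over Voronoi cells shows that

$$u_x\ \text{is non-increasing}. \tag{7}$$

Next suppose that $s<t$ and the intersection at radius $\sqrt s$ is non-empty. Its sum with $(\sqrt t-\sqrt s)B$ lies in the intersection at radius $\sqrt t$, so the Brunn–Minkowski inequality gives

$$\sqrt t\,\big(1-j_x(t)^{1/n}\big)\le\sqrt s\,\big(1-j_x(s)^{1/n}\big). \tag{8}$$

In particular, $j_x$ is non-decreasing.

Finally, let $\tau_\lambda$ have the gamma density $\pi_\lambda(t)=\lambda^{h+1}t^he^{-\lambda t}/\Gamma(h+1)$. Its mean is $(h+1)/\lambda$, and Chernoff's bound gives

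$$P\big(|\tau_\lambda/E\tau_\lambda-1|\ge s\big)\le2e^{-ns^2/8},\qquad0<s\le1. \tag{9}$$

We first put Theorem 1 in geometric form.

**Lemma 1** *For $\lambda>0$ and $a_1,\dots,a_N>0$,*

$$\int\max_ia_ie^{-\lambda|y-q_i|^2}dy\le\int\max_ia_ie^{-\lambda|y-p_i|^2}dy \tag{10}$$

*and*

$$\int_0^\infty e^{-\lambda t}J_p(t)\,dt\le\int_0^\infty e^{-\lambda t}J_q(t)\,dt. \tag{11}$$

**Proof** By scaling and continuity, assume that $\lambda=1/2$ and $|q_i-q_j|<|p_i-p_j|$ for $i\ne j$. For $z_i\in\mathbb R^k$ and a standard Gaussian vector $Z$,

$$(2\pi)^{-k/2}\int\max_ia_ie^{-|y-z_i|^2/2}dy=E\exp\max_i\Big\{\langle z_i,Z\rangle-\tfrac12|z_i|^2+\log a_i\Big\}.$$

This quantity is continuous in the $z_i$. It is unchanged by a common translation or by appending a zero coordinate. The same statements hold for the minimum.

For large $R$, put $\hat p_i=(p_i,\sqrt{R^2-|p_i|^2})$, and define $\hat q_i$ likewise. These vectors have norm $R$, and $\hat p_i-(0,R)\to(p_i,0)$ as $R\to\infty$, with the same for $q$. So for large $R$, both parts of Theorem 1 apply to $X_i=\langle\hat q_i,Z\rangle$ and $Y_i=\langle\hat p_i,Z\rangle$. Taking $g=\exp$ and $m_i=\log a_i-R^2/2$ in (1) and letting $R\to\infty$ gives (10).

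By (2) and symmetry, $E\exp\min_iX_i\ge E\exp\min_iY_i$. The same limit now gives (11), because $\int\min_ie^{-\lambda|y-x_i|^2}dy=\int_0^\infty\lambda e^{-\lambda t}J_x(t)\,dt$. ∎

For $w\in\mathbb R^N$, define the cells

$$C_i(w)=\{y:|y-p_i|^2-w_i\le|y-p_j|^2-w_j\ \text{for all }j\},$$

and put $v_i(w,t)=|C_i(w)\cap B(p_i,\sqrt t)|$. The cells overlap only in hyperplanes. Hence, by (7),

$$\sum_iv_i(w,t)\le U_p(t)\le t^hU_p(1)\qquad(t\ge1). \tag{12}$$

The inequalities defining $C_i(w)$ are linear in $(y,w)$. So the set of $(y,w,t)$ with $y\in C_i(w)$ and $|y-p_i|^2\le t$ is convex, and by Brunn–Minkowski,

$$v_i\ \text{is jointly log-concave in }(w,t). \tag{13}$$

The next lemma is where the arbitrary means are needed.

**Lemma 2** *Let $(D_i)$ be a partition of $\mathbb R^n$, up to null sets, into sets of positive volume. Let $\lambda>0$ and $0<\xi<1$. Then there is a $w$ such that, for every $i$,*

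$$\int_0^\infty\lambda e^{-\lambda t}v_i(w,t)\,dt\ge(1-\xi)g_i(\lambda),\qquad\text{where } g_i(\lambda)=\int_{D_i}e^{-\lambda|y-q_i|^2}dy. \tag{14}$$

**Proof** Let $F(a)$ be the right side of (10). By (10), $F(a)\ge\sum_ia_ig_i(\lambda)$. The function

$$F(a)-\sum_i\big\{(1-\xi)a_ig_i(\lambda)+\log a_i\big\}$$

is therefore at least $\sum_i\{\xi a_ig_i(\lambda)-\log a_i\}$, so it attains its minimum on $(0,\infty)^N$. At a minimizer, set $w_i=\lambda^{-1}\log a_i$. Ties in the maximum occur on a null set, so $F$ is differentiable, and

$$\int_{C_i(w)}e^{-\lambda|y-p_i|^2}dy=\partial_iF(a)=(1-\xi)g_i(\lambda)+1/a_i.$$

The integral here equals the left side of (14). ∎

We come to the main step.

**Lemma 3** *There is a small $\zeta$, depending only on $n$ and $\varepsilon$, such that $u_q(b)\le(1+\zeta)u_p(1)$.*

**Proof** We may assume that the $q_i$ are distinct, since deleting a repeated index leaves $u_q$ unchanged and cannot increase $u_p$. Let $D_i$ be the Voronoi cell of $q_i$, and put

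$$\nu_i=b^{-h}|D_i\cap B(q_i,\sqrt b)|.$$

We must show that $\sum_i\nu_i\le(1+\zeta)U_p(1)$. Set

$$\Lambda=\Big\lfloor\frac h{1+3\varepsilon/4}\Big\rfloor,\qquad G=e^{\varepsilon^2n/21},\qquad\xi=G^{-1/2}\le\tfrac14.$$

Since $\log b\ge\varepsilon/(1+\varepsilon/2)$, we have $b^he^{-\Lambda\varepsilon}\ge G$.

For each $\lambda=1,\dots,\Lambda$, choose $w^\lambda$ as in Lemma 2. The formula $g_i(\lambda)=\int_0^\infty\lambda e^{-\lambda t}|D_i\cap B(q_i,\sqrt t)|\,dt$, restricted first to $t\le b$ and then to $t\ge b$, gives

$$g_i(\lambda)\ge\nu_i\int_0^b\lambda e^{-\lambda t}t^h\,dt,\qquad g_i(\lambda)\ge\nu_ib^he^{-\lambda b}\ge G\nu_ie^{-\lambda}. \tag{15}$$

Define $f_i^\lambda(t)=e^{-\lambda(t-1)}v_i(w^\lambda,t)$. By (14) and (15),

$$\lambda\int_0^\infty f_i^\lambda(t)\,dt\ge\tfrac12G\nu_i\qquad(\lambda=1,\dots,\Lambda). \tag{16}$$

We cover the indices by three classes.

*Class I* consists of the $i$ for which $\int_0^1\Lambda e^{-\Lambda t}v_i(w^\Lambda,t)\,dt\le\xi g_i(\Lambda)$. For these, (14) and (15) give

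$$\int_1^\infty\Lambda e^{-\Lambda t}v_i(w^\Lambda,t)\,dt\ge(1-2\xi)\,\nu_i\int_0^b\Lambda e^{-\Lambda t}t^h\,dt.$$

Summing and using (12), we obtain

$$\sum_{\rm I}\nu_i\le\frac{U_p(1)}{(1-2\xi)\,P(\tau_\Lambda\le b)}. \tag{17}$$

Here $E\tau_\Lambda=(1+3\varepsilon/4)(1+O(1/n))$, so $b\ge(1+\varepsilon/8)E\tau_\Lambda$. By (9), $P(\tau_\Lambda>b)$ is small.

*Class II* consists of the $i$ for which $\lambda\int_{n^2}^\infty f_i^\lambda(t)\,dt\ge G\nu_i/4$ for some $\lambda\le\Lambda$. We have $t^h\le e^{t/2}$ for $t\ge n^2$, so (12) gives

$$\sum_{\rm II}\nu_i\le\frac{4U_p(1)}G\sum_{\lambda=1}^\Lambda\lambda\int_{n^2}^\infty e^{-\lambda(t-1)}t^h\,dt\le\frac4G\,U_p(1). \tag{18}$$

*Class III* consists of the remaining indices. Fix such an $i$. Since $i$ is not in class II, (16) provides, for each $\lambda$, a point of $(0,n^2]$ at which $f_i^\lambda\ge G\nu_i/(4n^3)$. Since $i$ is not in class I, (15) gives $\Lambda\int_0^1f_i^\Lambda(t)\,dt>\xi G\nu_i$. So $f_i^\Lambda\ge\xi G\nu_i/n$ at some point of $(0,1]$.

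Rounding a point up to a multiple of $1/n$ reduces $f_i^\lambda$ by a factor of at most $e^{\lambda/n}<2$. Hence there are multiples $t_1,\dots,t_\Lambda$ of $1/n$ in $(0,n^2]$, with $t_\Lambda\le1$, such that

$$v_i(w^\lambda,t_\lambda)\ge H\nu_i\,e^{\lambda(t_\lambda-1)},\qquad H=\frac{\xi G}{8n^3}. \tag{19}$$

If $t_1\le1$, then $v_i(w^1,1)\ge H\nu_i/e$ by monotonicity in $t$. Otherwise there is a $\lambda<\Lambda$ with $t_{\lambda+1}\le1<t_\lambda$. In that case write

$$1=(1-\theta)t_{\lambda+1}+\theta t_\lambda,\qquad w=(1-\theta)w^{\lambda+1}+\theta w^\lambda.$$

By (13) and (19),

$$\begin{aligned}v_i(w,1)&\ge H\nu_i\exp\{(1-\theta)(\lambda+1)(t_{\lambda+1}-1)+\theta\lambda(t_\lambda-1)\}\\&=H\nu_i\exp\{(1-\theta)(t_{\lambda+1}-1)\}\ \ge\ H\nu_i/e.\end{aligned}$$

The vector $w$ depends on $i$ only through the triple $(\lambda,t_{\lambda+1},t_\lambda)$, which takes at most $(n/2)\cdot n\cdot n^3$ values. Counting $w^1$ as well, at most $n^5$ vectors serve for the whole class, however large $N$ is. Applying (12) with $t=1$ to each of them gives

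$$\sum_{\rm III}\nu_i\le\frac{e\,n^5}H\,U_p(1)=8e\,n^8G^{-1/2}\,U_p(1). \tag{20}$$

Adding (17), (18) and (20) proves the lemma. ∎

Intersections are convex, and the corresponding step for them is shorter.

**Lemma 4** *There is a small $\zeta$, depending only on $n$ and $\varepsilon$, such that $j_q(b)\ge(1-\zeta)j_p(1)$.*

**Proof** Assume $j_p(1)>0$. By Kirszbraun's extension theorem, the balls $B(q_i,1)$ have a common point, so $J_q>0$ on $(1,\infty)$. The function $J_q$ is log-concave, by the argument for (13). Hence there is a $\kappa\ge0$ with

$$J_q(t)\le J_q(b)e^{\kappa(t-b)}\qquad(t>0). \tag{21}$$

Put $\lambda_0=h/(1+\varepsilon/4)$.

Suppose first that $\lambda:=\kappa+1\ge\lambda_0$. The left side of (11) is at least $J_p(1)e^{-\lambda}/\lambda$. By (21), the right side is at most $J_q(b)e^{-\kappa b}$. Therefore

$$\frac{j_q(b)}{j_p(1)}\ge\frac{e^{\lambda\varepsilon}b^{-h}}{e^2\lambda}\ge\frac{e^{\lambda_0\varepsilon}b^{-h}}{e^2\lambda_0}\ge\frac{e^{\varepsilon^2n/24}}{e^2n}\ge1.$$

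Here we used $\lambda_0\varepsilon\ge1$ and $\log b\le\varepsilon/\sqrt b\le\varepsilon/(1+2\varepsilon/5)$.

Now suppose that $\kappa+1<\lambda_0$. Inequality (11) with $\lambda=\lambda_0$ says that $Ej_p(\tau_{\lambda_0})\le Ej_q(\tau_{\lambda_0})$. On the left we use the monotonicity of $j_p$. On the right we use the monotonicity of $j_q$ below $b$, and (21) above $b$. This gives

$$j_p(1)\,P(\tau_{\lambda_0}\ge1)\le j_q(b)\big(1+\pi_{\lambda_0}(b)\big).$$

The density $\pi_{\lambda_0}$ decreases beyond $1+\varepsilon/4$, so $\pi_{\lambda_0}(b)\le(2/\varepsilon)P(\tau_{\lambda_0}\ge1+\varepsilon/2)$. Both this bound and $P(\tau_{\lambda_0}<1)$ are small by (9). ∎

From now on, $\zeta>0$ is a small number that serves in both lemmas. Sets of very small diameter can be treated directly.

**Lemma 5** *Under the hypotheses of Theorem 2, if $\operatorname{diam}K\le r/n$, then (3) and (4) hold.*

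**Proof** Take $r=1$, $0\in K$ and $T0=0$, and put $d=\operatorname{diam}K$. Let $M(A)$ be the average over the unit sphere of the support function $h_A$. The Sudakov–Fernique inequality [20, (3)] gives $M(TK)\le(1-\varepsilon)M(K)$. Comparison with a segment gives $M(K)\ge d/(3\sqrt n)$. Since $d\le1/n$ and $\varepsilon\ge3/\sqrt n$,

$$M(TK)+d^2\le M(K).$$

For $|x|\le d$, the radial function of $B(x,1)$ in direction $\theta$ is at least $1+\langle x,\theta\rangle-d^2$. We bound volumes from below by polar integration and Jensen's inequality, and from above by Urysohn's inequality $|A|\le\omega M(A)^n$. For unions this gives

$$|TK+B|\le\omega(1+M(TK))^n\le\omega(1+M(K)-d^2)^n\le|K+B|.$$

The set $I=\bigcap_{x\in K}B(x,1)$ satisfies $I-K\subset B$, so $M(I)\le1-M(K)$. The radial function of $\bigcap_xB(Tx,1)$ is at least $1-h_{TK}(-\theta)-d^2$. Hence

$$|I|\le\omega(1-M(K))^n\le\omega(1-M(TK)-d^2)^n\le\Big|\bigcap_xB(Tx,1)\Big|.\qquad∎$$

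**Proofs of Theorem 2(a), (b).** Take $r=1$, and suppose first that $K=\{p_1,\dots,p_N\}$. Put $q_i=Tp_i/(1-\varepsilon)$, and note that $(1-\varepsilon)^{-2}\ge b^2$. Monotonicity and Lemmas 3 and 4, applied to $p/\sqrt b$ and $q/\sqrt b$, give

$$u_{Tp}(1)\le u_q(b^2)\le(1+\zeta)u_p(b),\qquad j_{Tp}(1)\ge j_q(b^2)\ge(1-\zeta)j_p(b). \tag{22}$$

Since $u_p(b)\le u_p(1)$, this proves (6).

For (4), we may assume that $j_p(1)>0$ and, by Lemma 5, that $d=\operatorname{diam}K>1/n$. The intersection of the balls $B(p_i,1)$ lies in a ball of radius $\sqrt{1-d^2/4}$, so

$$\alpha:=1-j_p(1)^{1/n}\ge1/(8n^2).$$

By (8) and the bound $1-b^{-1/2}\ge\varepsilon/4$,

$$j_p(b)^{1/n}\ge j_p(1)^{1/n}+\frac{\alpha\varepsilon}4\ge\Big(1+\frac{\varepsilon}{32n^2}\Big)j_p(1)^{1/n}.$$

As $\zeta$ is small, this gain outweighs the factor $1-\zeta$ in (22), and (4) follows.

For compact $K$, take an increasing sequence of finite $\eta$-nets $K'\subset K$ with $\eta\to0$. The intersections over $K'$ decrease to those over $K$. For unions, (7) gives

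$$|TK+B|\le|TK'+(1+\eta)B|\le(1+\eta)^n|TK'+B|, \tag{23}$$

while $K'+B\subset K+B$. So both inequalities pass to the limit. ∎

## 3 A Connection with Ball Packings

In passing from (22) to (6), we discarded the difference $u_p(1)-u_p(b)$. This difference vanishes for well-separated balls. We now show that it absorbs the error in (22) unless the union is close to a packing.

**Theorem 3** *Under the hypotheses of Theorem 2, suppose that $K$ is finite and (3) fails. Then:*

*(i) there is an $S\subset K$ with*

$$|S+rB|\ge\big(1-e^{-c\varepsilon^2n}\big)\max\big\{|K+rB|,\ \#S\cdot|rB|\big\};$$

*(ii) some point of $K$ has no point of $K$ at a distance in $[r/n^2,\ r/\sqrt n]$.*

Part (i) says that a nearly disjoint subfamily of the balls nearly fills the union. Part (ii) says that (3) holds whenever every center has a neighbor in the stated range.

**Proof** Take $r=1$ and $K=\{p_i\}$. By (22), the failure of (3) implies

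$$u_p(1)<(1+\zeta)u_p(b). \tag{24}$$

Let $P_i$ be the Voronoi cell of $p_i$. Let $W_{ij}(\rho)$ be the $(n-1)$-dimensional area of $P_i\cap P_j\cap B(p_i,\rho)$, and put $V(\rho)=U_p(\rho^2)$. Apply the divergence theorem to the field $y-p_i$ on $P_i\cap B(p_i,\rho)$ and sum over $i$. For almost every $\rho$, this gives

$$nV(\rho)=\rho V'(\rho)+\sum_{i<j}|p_i-p_j|\,W_{ij}(\rho).$$

Consequently,

$$u_p(1)-u_p(b)=\int_1^{\sqrt b}\sum_{i<j}\frac{|p_i-p_j|\,W_{ij}(\rho)}{\omega\rho^n}\,\frac{d\rho}\rho.$$

Since $\log\sqrt b\ge\varepsilon/3$, (24) provides a $\rho\in(1,\sqrt b)$ such that, with $u=u_p(\rho^2)$,

$$\sum_{i<j}|p_i-p_j|\,W_{ij}(\rho)\le\frac{3\zeta}\varepsilon\,u\,\omega\rho^n. \tag{25}$$

Put $\ell=\sqrt\zeta$, and divide $\mathbb R^n$ into cubes of diameter $\ell$ by a randomly translated grid. The points $p_i,p_j$ fall in different cubes with probability at most $n|p_i-p_j|/\ell$. By (25), we can fix a grid for which the sum of $W_{ij}(\rho)$ over separated pairs is at most $(3n\ell/\varepsilon)\,u\,\omega\rho^n$.

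For each cube $Q$ that meets $K$, choose $x_Q\in K\cap Q$ and set

$$E_Q=\bigcup_{p_i\in Q}P_i,\qquad\mu_Q=\frac{|E_Q\cap B(x_Q,\rho)|}{\omega\rho^n}.$$

We use the relative isoperimetric inequality [14]: a surface that divides a convex body into two parts has area at least the smaller volume divided by the diameter of the body. Inside $B(x_Q,\rho)$, the boundary of $E_Q$ lies in the faces measured by $W_{ij}(\rho)$ for separated pairs, and each such face belongs to two cubes. Thus

$$\sum_Q\min\{\mu_Q,1-\mu_Q\}\le\frac{12\rho n\ell}{\varepsilon}\,u\le n^2\ell\,u. \tag{26}$$

The sets $E_Q\cap B(x_Q,\rho)$ are essentially disjoint. They lie in $K+\rho B$ and cover $K+(\rho-\ell)B$. By (7),

$$(1-n\ell)u\le\sum_Q\mu_Q\le u.$$

Let $S=\{x_Q:\mu_Q>1/2\}$. The last display and (26) give

$$\sum_{x_Q\in S}\mu_Q\ge(1-2n^2\ell)u,\qquad\#S\le(1+n^2\ell)u. \tag{27}$$

By (7), $|S+B|/\omega\ge|S+\rho B|/(\omega\rho^n)\ge\sum_{x_Q\in S}\mu_Q$. By (24) and (7), $|K+B|/\omega\le(1+\zeta)u$. Since $n^2\ell$ is small, (i) follows from (27).

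For (ii), note that $\#S\ge u/2$ by (27). So (26) provides a cube with $1-\mu_Q\le2n^2\ell$. Write $x=x_Q$, and suppose that $z=x+\beta\theta\in K$ with $|\theta|=1$ and $n^{-2}\le\beta\le n^{-1/2}$. Consider the cap

$$\{y\in B(x,\rho):\langle y-x,\theta\rangle\ge n^{-1/2}\}.$$

For $y$ in this cap and any $x'\in K\cap Q$,

$$|y-z|^2\le|y-x|^2-n^{-5/2}<|y-x|^2-3\ell\le|y-x'|^2.$$

So the cap misses $E_Q$. But it occupies a proportion of $B(x,\rho)$ that is bounded below by an absolute constant, whereas $1-\mu_Q$ is small. This contradiction proves (ii). ∎

**Proof of Theorem 2(c).** Take $r=1$. By Lemma 5, we may assume $\operatorname{diam}K>1/n$. Since $K$ is connected, each of its points is at distance exactly $1/(2n)$ from another of its points.

Let $K'\subset K$ be a finite $\eta$-net with $\eta\le n^{-2}$. Each point of $K'$ then has a point of $K'$ at a distance in $[n^{-2},n^{-1/2}]$. By Theorem 3(ii),

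$$|TK'+B|\le|K'+B|\le|K+B|.$$

Now apply (23) and let $\eta\to0$. ∎

## 4 Acknowledgment

Several of the tools come from earlier work.

- The Gaussian representation in Lemma 1 is Vitale's formula for the Wills functional [19]. The monotonicity of that functional under contractions is due to Mourtada [15], and Aishwarya and Li [1] study related Gaussian forms of the conjecture. No novelty is claimed for Lemma 1.
- Prescribing the masses of cells by a choice of weights is the method of Aurenhammer, Hoffmann and Aronov [4]. The same duality between means and masses appears in van Handel [12].
- Property (13) is a discrete form of convexity along generalized geodesics [2]; compare [5].
- Property (7) goes back to Kneser [13]; see also Stachó [18].
- The use of mean width for large radii, as in Lemma 5, follows [8] and [10].
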